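# ON THE EXACT MINIMAX PRICE OF THE PLUG-IN PROPERTY FOR INTEGRATED SQUARED DENSITY DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract:** A density estimator has the plug-in property for $\psi_r=\int (f^{(r/2)})^2$ if substituting it for $f$ estimates $\psi_r$ efficiently when this is possible, and at the minimax rate up to a logarithmic factor otherwise. We determine what this property costs in mean integrated squared error. For a Sobolev ball of densities on the line with smoothness $s>1/2$, and for any set of orders $r$, we find the exact asymptotic minimax risk among the (possibly signed) estimators that have the property uniformly over the ball. This risk equals Pinsker's bound if and only if at most one of the orders lies in $[s-1/2,2s)$. For the even orders, that means $s\le2$ or $5/2<s\le3$. When all real orders are required, Pinsker's bound is multiplied by an explicit factor between 1 and 2. The new bound is then attained, without knowledge of the ball, by a data-driven version of the kernel that annihilates the bias of all the $\psi_r$ at once.

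**Keywords:** Bias annihilation, density functional, exact minimax constant, kernel estimator, plug-in property.

**AMS Subject Classification:** 62G07, 62G20, 62C20.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent real observations with unknown density $f$. We are interested in estimating $f$ together with the functionals

$$\psi_r(f)=\frac1\pi\int_0^\infty t^r|\varphi_f(t)|^2dt,\qquad r\ge0,\tag{1}$$

where $\varphi_f(t)=\int e^{itx}f(x)dx$. For even $r$ this is $\int(f^{(r/2)})^2=|\int f^{(r)}f|$. Formula (1) makes sense for every real $f\in L_2$, and an estimator of $f$ will be any random element of $L_2$ computed from the sample. In particular it may take negative values, as kernel estimators of high order do. We work on the Sobolev ball

$$\mathcal S=\mathcal S(s,Q)=\{f\text{ a density}:\psi_{2s}(f)\le Q\},\qquad s>1/2,\ Q>0.$$

Taken separately, both problems are well understood. Kernel estimators of $\psi_r$ were studied by Hall and Marron (1987) and Jones and Sheather (1991). For even $r$, efficient estimation is possible when $s>r+1/4$, and otherwise the best rate is $n^{-(4s-2r)/(4s+1)}$ (Bickel and Ritov, 1988; Birgé and Massart, 1995). In the second case, adaptation to $s$ costs a logarithmic factor (Efromovich and Low, 1996). Adaptive procedures are given by Wu (1995), Laurent (2005) and Giné and Nickl (2008).

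For the density itself even the constant is known. The smallest possible limit of

$$R_n(\tilde f)=n^{2s/(2s+1)}\sup_{f\in\mathcal S}\mathbb E\|\tilde f-f\|_2^2$$

is Pinsker's bound

$$C_0=\{(2s+1)Q\}^{1/(2s+1)}\Big\{\frac{s}{\pi(s+1)}\Big\}^{2s/(2s+1)};\tag{2}$$

see Pinsker (1980), Efromovich and Pinsker (1982), Golubev (1992), Schipper (1996) and Dalelane (2005).

These solutions smooth the same data differently for each target. Bickel and Ritov (2003) asked when one estimator can be minimax for $f$ and also be plugged into many functionals, with minimaxity understood in terms of rates. Goldstein and Messer (1992), Cattaneo and Jansson (2022) and McGrath and Mukherjee (2022) study the tuning and the corrections that plug-in estimators need, and Cho et al. (2024) debias one estimate for many functionals. For linear targets such as derivatives, exact constants can be attained simultaneously (Efromovich, 1998). We know of no result on the constant when the functionals are nonlinear.

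Our starting point is a result of Chacón and Tenreiro (2009). They showed that for each even $r$, under mild conditions, some bandwidth $g_{\rm BA}$ makes the kernel estimator of $\psi_r$ exactly unbiased. At that bandwidth, the roughness added by sampling noise cancels the roughness removed by smoothing. The bandwidth $g_{\rm BA}$ depends on $f$ and on $r$, and it is not designed for estimating $f$. Can the cancellation be obtained from the data for all orders at once? And how much accuracy must a density estimator give up if its functionals are to be right?

We answer both questions. For every set $\mathcal R$ of orders we find the constant that replaces (2) under the plug-in property. Only the orders in $[s-1/2,2s)$ matter. One such order is free, any two have a positive price, and the price of all of them has a closed form.

Section 2 presents the kernel that annihilates every bias. Section 3 gives its data-driven version and defines the plug-in property. Section 4 contains the main results. Section 5 treats the even orders and the exact bias function from which $g_{\rm BA}$ is computed. The proofs are collected in Section 6.

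## 2. Existence of a bias-annihilating kernel

Let $\varphi_n(t)=n^{-1}\sum_je^{itX_j}$. A kernel estimator, with the bandwidth absorbed into the kernel, has Fourier transform $\lambda\varphi_n$ for a real even function $\lambda\in L_2$. Put

$$\lambda_f(t)=\Big\{\frac{n|\varphi_f(t)|^2}{1+(n-1)|\varphi_f(t)|^2}\Big\}^{1/2}.$$

Watson and Leadbetter (1963) showed that $\lambda=\lambda_f^2$ minimizes the mean integrated squared error (MISE). Call the minimum ${\rm MISE}^*$. The following elementary result concerns the square root of their filter.

**Theorem 1.** *Let $f$ be a square integrable density and let $f_{\rm BA}$ have Fourier transform $\lambda_f\varphi_n$. For every $n$ and every $r\geq0$ we have $\mathbb E\psi_r(f_{\rm BA})=\psi_r(f)$. Moreover,*

$${\rm MISE}^*\le\mathbb E\|f_{\rm BA}-f\|_2^2=\frac2\pi\int_0^\infty|\varphi_f|^2(1-\lambda_f)\le2\,{\rm MISE}^*.$$

Write $u=n|\varphi_f(t)|^2$ for the signal-to-noise ratio at frequency $t$. In units of $1/n$, and neglecting the difference between $n$ and $n-1$, the errors of the two filters at that frequency are

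$$\rho_0(u)=\frac u{1+u}\qquad\text{and}\qquad\rho(u)=2u\Big(1-\sqrt{\frac u{1+u}}\Big).$$

This calculation has relatives elsewhere. The square root of the Wiener filter is called power spectrum equalization in image restoration (Andrews and Hunt, 1977). Constrained Bayes estimators inflate posterior means in order to match second moments (Louis, 1984; Ghosh, 1992). For a known prior, the factor 2 and the Gaussian form of $\rho$ occur in the perception–distortion trade-off (Blau and Michaeli, 2018; Freirich, Michaeli and Meir, 2021). In our problem neither a prior nor a spectrum is given, and the functionals must be estimated at their own optimal rates.

## 3. A data-driven bias-annihilating kernel

Let $\ell=\log n$ and $N=\lfloor\sqrt n\rfloor$. Divide the frequencies into blocks $\Delta_k=[(k-1)^2,k^2)$, and set

$$\nu_k=\frac{2k-1}n,\qquad Y_k=\int_{\Delta_k}|\varphi_n|^2,\qquad Z_k=\frac n{n-1}(Y_k-\nu_k).$$

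Then $Z_k$ is unbiased for $S_k=\int_{\Delta_k}|\varphi_f|^2$, which suggests the filter $(Z_k/Y_k)^{1/2}$. However, $Z_k$ may be negative, and taking positive parts would bring a bias back. We therefore carry each deficit forward to the following blocks. For $k\le N$ let

$$H_k=\sum_{j\le k}Z_j-\frac{k\ell}n,\qquad G_k=\max_{0\le j\le k}H_j,\qquad e_k=G_k-G_{k-1},$$

with $H_0=G_0=0$, and let $e_k=0$ for $k>N$. Note that $0\le e_k\le(Z_k)_+\le Y_k$. Define $\hat f$ by

$$\varphi_{\hat f}(t)=(e_k/Y_k)^{1/2}\,\varphi_n(t),\qquad|t|\in\Delta_k.\tag{3}$$

This estimator does not depend on $s$, $Q$ or $r$. Blockwise filters are standard in sharp adaptive estimation (see Rigollet, 2006), and $G_N/\pi$ is a penalized estimator of $\psi_0$ of the type introduced by Laurent and Massart (2000). Here the whole path of the running maximum is used to build the kernel.

For $r\le s$, let $\Lambda^rf$ be the function with Fourier transform $|t|^r\varphi_f(t)$. Also put

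$$\varepsilon_{n,r}=(\ell/n)^{(4s-2r)/(4s+1)}.$$

We say that a sequence of estimators $\tilde f$ has the *plug-in property for $\mathcal R\subset[0,\infty)$ on $\mathcal S$* if the following holds for each $r\in\mathcal R$ with $r<2s$, uniformly in $f\in\mathcal S$.

- **(P1)** If $r<s-1/4$, then $\psi_r(\tilde f)-\psi_r(f)=\frac2n\sum_{i=1}^n\{\Lambda^rf(X_i)-\psi_r(f)\}+o_{\mathbb P}(n^{-1/2})$.
- **(P2)** If $r\ge s-1/4$, then $\psi_r(\tilde f)-\psi_r(f)=O_{\mathbb P}(\varepsilon_{n,r})$.

Condition (P1) is asymptotic efficiency, and (P2) is the Bickel–Ritov rate up to a logarithmic factor. For a weight function $a$, write $\Psi_a(f)=\pi^{-1}\int_0^\infty a|\varphi_f|^2$.

**Theorem 2.** *For all $s>1/2$ and $Q>0$, the estimator $\hat f$ has the plug-in property for $[0,\infty)$ on $\mathcal S(s,Q)$. Moreover, if $0\le r<2s$ and $a(t)=t^rb(t)$ with $b:[0,\infty)\to[0,1]$ monotone, then*

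$$\Psi_a(\hat f)-\Psi_a(f)=O_{\mathbb P}(n^{-1/2}+\varepsilon_{n,r}),$$

*with probability bounds that are uniform in $f\in\mathcal S$ and in $b$.*

## 4. The price of the plug-in property

Let $\mathcal R_s=\mathcal R\cap[s-1/2,2s)$. Let $\mathcal P$ be the set of finite linear combinations $P(x)=\sum_{r\in\mathcal R_s}c_rx^r$ such that $P>-1$ on $(0,\infty)$. It always contains $P=0$. Let $\mathcal U(Q)$ be the set of measurable functions $u\ge0$ with $\pi^{-1}\int_0^\infty x^{2s}u(x)dx\le Q$. For $u\ge0$ and $p>-1$ put

$$h(u,p)=(1-p)u-\frac{u^2}{(1+u)(1+p)}=\rho_0(u)\Big(1-p-\frac{up^2}{1+p}\Big),\tag{4}$$

and define

$$V(\mathcal R,Q)=\sup_{P\in\mathcal P}\ \sup_{u\in\mathcal U(Q)}\frac1\pi\int_0^\infty h(u(x),P(x))\,dx.\tag{5}$$

The coefficients of $P$ are Lagrange multipliers, one for each functional. A change of scale in $x$ shows that $V(\mathcal R,Q)$ is proportional to $Q^{1/(2s+1)}$. Hence the *price* $\kappa(s,\mathcal R)=V(\mathcal R,Q)/C_0$ does not depend on $Q$.

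**Theorem 3.** *Let $s>1/2$, $Q>0$ and $\mathcal R\subset[0,\infty)$.*

a) *Every sequence of estimators with the plug-in property for $\mathcal R$ on $\mathcal S(s,Q)$ satisfies $\liminf R_n(\tilde f)\ge\kappa(s,\mathcal R)\,C_0$.*

b) *Some sequence with this property satisfies $\lim R_n(\tilde f)=\kappa(s,\mathcal R)\,C_0$.*

The estimator in part b) may depend on $s$, $Q$ and $\mathcal R$. The case $\mathcal R=\emptyset$ is the classical result (2). To evaluate the price, let

$$\kappa(s)=\Big\{\frac{s+1}s\int_0^1\frac{2\lambda(2+\lambda)^{1+1/(2s)}(1-\lambda)^{1/s}}{(1+\lambda)^2}\,d\lambda\Big\}^{2s/(2s+1)}.\tag{6}$$

**Theorem 4.** *Let $s>1/2$ and $Q>0$.*

a) *We have $1\le\kappa(s,\mathcal R)\le\kappa(s)<2$, and $\kappa(s,\mathcal R)=1$ if and only if $\mathcal R_s$ has at most one element.*

b) *If $\mathcal R_s$ is uncountable, in particular if $\mathcal R=[0,\infty)$, then $\kappa(s,\mathcal R)=\kappa(s)$.*

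c) *The estimator (3) satisfies $\lim R_n(\hat f)=\kappa(s)\,C_0$.*

d) *If $\limsup R_n(\tilde f)\le C_0$, then there is at most one $r\in(s-1/2,2s)$ for which $\psi_r(\tilde f)-\psi_r(f)=o_{\mathbb P}(n^{-(2s-r)/(2s+1)})$ uniformly on $\mathcal S$.*

Thus $\hat f$ is exactly asymptotically minimax, on all these balls simultaneously, among estimators that can be plugged into every $\psi_r$. Part d) describes what happens to an estimator that attains Pinsker's bound. For all orders in $(s-1/2,2s)$, with at most one exception, it misses the rate of Theorem 2 by a power of $n$.

The price of avoiding this loss is moderate. We have $\kappa(s)\to\sqrt{3/2}$ as $s\downarrow1/2$, and numerical integration gives $\kappa(1)\approx1.13$ and $\kappa(2)\approx1.07$.

*Remark 1.* At the least favourable spectrum found in Lemma 3 below, the filter $\lambda=\sqrt{u/(1+u)}$ solves $(2+\lambda)(1-\lambda)^2=2|t|^{2s}$ after a change of scale. Pinsker's filter $(1-|t|^s)_+$ is therefore replaced by

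$$\lambda(t)=2\sin\Big\{\tfrac13\arcsin\,(1-|t|^{2s})_+\Big\}.$$

*Remark 2.* The lower bounds apply in particular to estimators that are probability densities. The estimators that attain them need not be densities, and we do not know whether the constants change under that restriction.

## 5. Case study: functionals of even order

The functionals that appear in bandwidth selection are $\psi_0,\psi_2,\psi_4,\dots$ For $\mathcal R=\{0,2,4,\dots\}$ the set $\mathcal R_s$ is as follows.

| $s$ | $(1/2,1]$ | $(1,2]$ | $(2,5/2]$ | $(5/2,3]$ | $(3,4]$ | $(4,\infty)$ |
|---|---|---|---|---|---|---|
| $\mathcal R_s$ | $\emptyset$ | $\{2\}$ | $\{2,4\}$ | $\{4\}$ | $\{4,6\}$ | two or more elements |

Theorems 3 and 4 therefore give a complete answer, which is not monotone in $s$.

**Corollary 1.** *Let $s>1/2$. There is an estimator that attains Pinsker's bound on $\mathcal S(s,Q)$ and has the plug-in property for all even orders if and only if $s\le2$ or $5/2<s\le3$.*

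The constant $\kappa(s)$ also arises with a single even order. With the Gaussian kernel and bandwidth $g$, the usual kernel estimator of $\psi_r$ is $\pi^{-1}\int_0^\infty t^re^{-g^2t^2/2}|\varphi_n(t)|^2dt$. Its exact bias, which up to sign is formula (3) of Chacón and Tenreiro (2009), is

$$B(g;f)=\frac{d_r}{ng^{r+1}}-\frac1\pi\int_0^\infty t^r\{1-(1-n^{-1})e^{-g^2t^2/2}\}|\varphi_f(t)|^2dt,\tag{7}$$

where $d_r=\pi^{-1}\int_0^\infty t^re^{-t^2/2}dt$. The zero of this function is $g_{\rm BA}$. A natural way to estimate $g_{\rm BA}$ is to substitute a pilot estimate for $f$ in (7). At $g=n^{-1/(2s+1)}$ the first term of (7) has order $n^{-(2s-r)/(2s+1)}$, so we ask the pilot to make an error of smaller order.

**Theorem 5.** *Let $s>1/2$ and let $r\in(s-1/2,2s)$ be even. Suppose that, for every $\epsilon>0$,*

$$\sup_{f\in\mathcal S}\ \sup_{g>0}\ \mathbb P\big\{|B(g;\tilde f)-B(g;f)|>\epsilon\,n^{-(2s-r)/(2s+1)}\big\}\to0.\tag{8}$$

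*Then $\liminf R_n(\tilde f)\ge\kappa(s)\,C_0$. The estimator $\hat f$ satisfies (8) and attains this bound.*

Reproducing one functional is free, but reproducing its exact bias function costs as much as reproducing all the functionals.

## 6. Proofs

Put $T=n^{1/(2s+1)}$, so that $T/n=T^{-2s}$. Constants $C$ do not depend on $n$ or $f$, upper bounds are uniform in $f\in\mathcal S$, and $n$ is assumed large. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2$. Since $s>1/2$, all densities in $\mathcal S$ are bounded by some $M=M(s,Q)$. We often use

$$\sum_{k>j}S_k\le\pi Qj^{-4s}.\tag{9}$$

*Proof of Theorem 1.* We have $\mathbb E\varphi_n=\varphi_f$ and $\mathbb E|\varphi_n|^2=\{1+(n-1)|\varphi_f|^2\}/n$. Hence $\mathbb E|\lambda_f\varphi_n|^2=|\varphi_f|^2$, which gives unbiasedness. Also,

$$\mathbb E|\lambda_f\varphi_n-\varphi_f|^2=2|\varphi_f|^2(1-\lambda_f),\qquad\mathbb E|\lambda_f^2\varphi_n-\varphi_f|^2=|\varphi_f|^2(1-\lambda_f^2).$$

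The first expression is $2/(1+\lambda_f)$ times the second, and $0\le\lambda_f\le1$. □

We next study the estimator (3). Write $Z_{jk}=\sum_{j<i\le k}Z_i$ and $S_{jk}=\sum_{j<i\le k}S_i$.

**Lemma 1.** *We have $\operatorname{Var}Z_k\le C(S_k+\nu_k)/n$. Moreover, there is an event $\Omega$ with $\mathbb P(\Omega^c)\le Cn^{-3}$ on which*

$$|Z_{jk}-S_{jk}|\le\tfrac12S_{jk}+C(k\sqrt\ell+\ell)/n\qquad\text{for all }0\le j<k\le N.$$

*Proof.* The variable $Z_{jk}$ is the U-statistic with kernel $q(x-y)$, where $q(x)=\int_{j^2}^{k^2}\cos(tx)dt$. Convolution with $q$ has norm $\pi$ on $L_2$, and

$$\|q\|_\infty\le k^2,\quad\|q\|^2=\pi(k^2-j^2),\quad\|q*f\|^2=\pi S_{jk},\quad\|q*f\|_\infty\le kS_{jk}^{1/2}.$$

Hoeffding's decomposition reads

$$Z_{jk}-S_{jk}=\frac2n\sum_i\{q*f(X_i)-S_{jk}\}+\frac1{n(n-1)}\sum_{i\ne i'}\bar q(X_i,X_{i'}),$$

with $\bar q$ degenerate. Since $f\le M$, the variance bound follows.

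By Bernstein's inequality, outside an event of probability $Cn^{-4}$ the linear term is bounded in absolute value by

$$C\{(S_{jk}\ell/n)^{1/2}+kS_{jk}^{1/2}\ell/n\}\le\tfrac12S_{jk}+C(\ell/n+k^2\ell^2/n^2).$$

For the other term we use the inequality of Giné, Latała and Zinn (2000). For a bounded symmetric degenerate kernel it states that, with probability at least $1-Ce^{-x}$,

$$\Big|\sum_{i\ne i'}\bar q(X_i,X_{i'})\Big|\le C\big\{n\sigma_1x^{1/2}+n\sigma_2x+n^{1/2}\sigma_3x^{3/2}+\|\bar q\|_\infty x^2\big\}.$$

Here $\sigma_1^2=\mathbb E\bar q(X_1,X_2)^2$, $\sigma_2$ is the norm of $\bar q$ as an operator on $L_2(f)$, and $\sigma_3^2=\sup_y\mathbb E\bar q(X_1,y)^2$. In our case $\sigma_1,\sigma_3\le Ck$, $\sigma_2\le\pi M$ and $\|\bar q\|_\infty\le4k^2$. Take $x=4\ell$, use $k\le\sqrt n$, and add the probabilities over the at most $n$ pairs $(j,k)$. □

Let $k_*=\lceil c_*(n/\ell)^{1/(4s+1)}\rceil$, where $c_*=c_*(s,Q)$ is large, and let $t_*=k_*^2$. Then $k_*\le N$, and both $t_*^rk_*\ell/n$ and $t_*^{r-2s}$ are of order $\varepsilon_{n,r}$. Put $z(t)=\{n|\varphi_n(t)|^2-1\}/(n-1)$, so that $Z_k=\int_{\Delta_k}z$.

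**Lemma 2.** *On $\Omega$ we have:*

a) *$e_k=0$ for $k>k_*$;*

b) *$\sum_{k>j}e_k\le\frac32\sum_{k>j}S_k+Ck_*\ell/n$ for every $j$;*

c) *$\big|\int_0^t(|\varphi_{\hat f}|^2-z)\big|\le Ck_*\ell/n$ for every $t\le t_*$.*

*Proof.* a) Suppose that $k>k_*$ and $e_k>0$, and let $j=\lfloor k/2\rfloor$. Then $H_k>H_j$, so $Z_{jk}>k\ell/(2n)$. Lemma 1 gives $\frac32S_{jk}\ge k\ell/(4n)$. By (9), $k^{4s+1}\le Cn/\ell$, which is false if $c_*$ is large.

b) For $j<k_*$ the sum equals $G_{k_*}-G_j$, which is at most $\max_{j\le k\le k_*}(H_k-H_j)$. Now apply Lemma 1.

c) For $k\le k_*$, Lemma 1 gives

$$0\le G_k-H_k=\max_{j\le k}\{(k-j)\ell/n-Z_{jk}\}\le Ck_*\ell/n.$$

This proves the claim at the points $t=k^2$, and it shows that $|e_k-Z_k|\le Ck_*\ell/n$. Within a block,

$$\int_{\Delta_k}\big||\varphi_{\hat f}|^2-z\big|\le\Big|e_k-\frac{nY_k}{n-1}\Big|+\frac{n\nu_k}{n-1}\le|e_k-Z_k|+4\nu_k,$$

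which is of the required order. □

*Proof of Theorem 2.* Let $U=\pi^{-1}\int_0^{t_*}az$. On $[0,t_*]$ the function $a$ is bounded by $t_*^r$ and has total variation at most $2t_*^r$. Integration by parts and Lemma 2 give $|\Psi_a(\hat f)-U|\le C\varepsilon_{n,r}$ on $\Omega$.

Now $U$ is a U-statistic with kernel $q_a(x-y)$, where $q_a$ has Fourier transform $a(|t|)1\{|t|\le t_*\}$. Its bias for $\Psi_a(f)$ is at most $Qt_*^{r-2s}$ in absolute value. Its degenerate part has standard deviation at most $C\|q_a\|/n\le Ct_*^{r+1/2}/n$. Both are $O(\varepsilon_{n,r})$.

The linear part of $U$ is the centred average of the variables $2q_a*f(X_i)$. Its variance is at most

$$4M\|q_a*f\|^2/n\le C(1+t_*^{2r-2s})/n\le C(n^{-1}+\varepsilon_{n,r}^2),$$

because $t_*^{2s}\le n$. This proves the second assertion and (P2).

If $r<s-1/4$ and $b=1$, then $\varepsilon_{n,r}=o(n^{-1/2})$ and $\|q_a*f-\Lambda^rf\|^2\le Qt_*^{2r-2s}\to0$. Hence (P1) holds. □

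We turn to the variational problem (5). By the inequality of arithmetic and geometric means,

$$h(u,p)\le\rho(u)\le\min(1,2u),\tag{10}$$

and the first inequality is an equality when $1+p=\sqrt{u/(1+u)}$. Call $u$ *simple* if it is a nonnegative step function with compact support in $(0,\infty)$ and $\pi^{-1}\int x^{2s}u<Q$.

**Lemma 3.** a) *For continuous $P>-1$, the supremum of $\int h(u,P)$ over $\mathcal U(Q)$ equals its supremum over simple $u$. The same holds for $\int\rho(u)$.*

b) *The maxima of $\pi^{-1}\int\rho_0(u)$ and $\pi^{-1}\int\rho(u)$ over $\mathcal U(Q)$ exist and equal $C_0$ and $\kappa(s)C_0$. The first is attained at $u_0(x)=\{(c/x)^s-1\}_+$ for some $c>0$.*

c) *Let $\mathcal V$ be the span of $\{x^r:r\in\mathcal R_s\}$ with $\mathcal R_s$ uncountable, or the span of $\{x^re^{-jx^2}:j=0,1,\dots\}$ with $r$ fixed. Then the supremum of $\pi^{-1}\int h(u,P)$ over $u\in\mathcal U(Q)$ and $P\in\mathcal V$ with $P>-1$ is $\kappa(s)C_0$.*

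*Proof.* a) Set $u=0$ wherever the integrand is negative. By monotone convergence we may then assume that $u$ is bounded and has compact support in $(0,\infty)$. On such a set the integrand is Lipschitz in $u$. It remains to approximate $(1-\epsilon)u$ in $L_1$ by step functions.

b) With $\lambda=\sqrt{u/(1+u)}$ we have

$$u=\frac{\lambda^2}{1-\lambda^2},\qquad\rho(u)=\frac{2\lambda^2}{1+\lambda},\qquad\rho'(u)=(2+\lambda)(1-\lambda)^2.$$

So each of $\sigma=\rho_0$ and $\sigma=\rho$ is concave, with $\sigma'$ decreasing to zero. Let $u_c(x)$ maximize $\sigma(u)-(x/c)^{2s}u$ over $u\ge0$. Then $u_c(x)>y$ exactly when $x<c\,\sigma'(y)^{1/(2s)}$. By Fubini's theorem,

$$\int\sigma(u_c)=cI,\qquad\int x^{2s}u_c=\frac{c^{2s+1}I}{2s+1},\qquad I=\int_0^\infty\sigma'(y)^{1+1/(2s)}dy.$$

Choose $c$ so that the second integral is $\pi Q$. Then $u_c$ is a maximizer over $\mathcal U(Q)$, and the maximum is $\{(2s+1)Q\}^{1/(2s+1)}(I/\pi)^{2s/(2s+1)}$. For $\rho_0$ we get $I=s/(s+1)$. For $\rho$, the substitution $y=\lambda^2/(1-\lambda^2)$ gives the integral in (6).

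c) The upper bound follows from (10). For the lower bound fix a simple $u$. Take $P^*=\sqrt{u/(1+u)}-1$ on $\{u>0\}$, take $P^*=0$ elsewhere, and interpolate near the jumps. This gives a continuous $P^*>-1$, with compact support in $(0,\infty)$, for which $\int h(u,P^*)$ is arbitrarily close to $\int\rho(u)$. It suffices to approximate $P^*$ from above by elements of $\mathcal V$, uniformly on compact sets.

In the first case choose $r_1<r_2$ in $\mathcal R_s$ with an accumulation point of $\mathcal R_s$ strictly between them. Put $\omega(x)=x^{r_1}+x^{r_2}$. The functions $x^r/\omega(x)$ with $r\in\mathcal R_s\cap(r_1,r_2)$ span a dense subspace of the continuous functions vanishing at $0$ and $\infty$. Indeed, suppose that a finite signed measure $\mu$ annihilates them. Then the analytic function $\zeta\mapsto\int x^\zeta\omega^{-1}d\mu$ vanishes on the strip $r_1<\operatorname{Re}\zeta<r_2$, and Fourier uniqueness in the variable $\log x$ gives $\mu=0$. Hence for each $\epsilon>0$ some $P_1\in\mathcal V$ satisfies $|P_1-P^*|\le\epsilon\omega$. Take $P=P_1+\epsilon\omega$.

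In the second case use $\omega(x)=x^r$, and obtain $P_1$ from the Weierstrass theorem in the variable $e^{-x^2}$. □

All our lower bounds come from the next lemma. Let $P>-1$ be continuous on $(0,\infty)$, with $|P(x)|\le C(x^{r_1}+x^{r_2})$ for some $s-1/2\le r_1\le r_2<2s$. Write $\Psi$ for $\Psi_a$ with $a(t)=P(t/T)$. We say that $\tilde f$ *tracks* $P$ if

$$\Psi(\tilde f)-\Psi(f_n)=o_{\mathbb P}(T/n)$$

under sampling from any sequence $f_n\in\mathcal S$ with $\|f_n\|_\infty\to0$. This includes absolute convergence of $\Psi(\tilde f)$ with probability tending to one.

**Lemma 4.** *If $\tilde f$ tracks $P$, then $\liminf R_n(\tilde f)\ge\pi^{-1}\int h(u,P)$ for every $u\in\mathcal U(Q)$.*

*Proof.* By Lemma 3 we may take $u$ simple, equal to $u_k>0$ on finitely many nonoverlapping compact intervals $I_k$ and to zero elsewhere. We pass to a subsequence along which $R_n(\tilde f)$ tends to its lower limit, which we may assume finite.

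*The prior.* Let $v$ be the convolution of $1_{[0,1]}$ with a Schwartz probability density whose Fourier transform is supported in some $[-D,D]$. Then $0\le v\le1$ and $\sum_{i\in\mathbb Z}v(x+i)=1$. By concentrating the Schwartz density we can make $\beta=\int v^2\le1$ arbitrarily close to 1. Put $A=T$ and $f_0(x)=v(x/A)/A$.

Let $\chi_j$ run over the functions $\sqrt2\cos(\omega x)$ and $\sqrt2\sin(\omega x)$ with $\omega=2\pi i/A$, $i\geq1$, and let $\omega_j$ be the frequency of $\chi_j$. A variable with density $f_0$ is uniform modulo $A$. So the $\chi_j$ are centred and orthonormal in $L_2(f_0)$, and Bessel's inequality gives

$$\sum_j\langle y,f_0\chi_j\rangle^2\le\int y^2f_0\le\|y\|^2/A.\tag{11}$$

Let $J_k$ consist of the $j$ with $[\omega_j-D/A,\omega_j+D/A]\subset TI_k$. Then $|J_k|\sim AT|I_k|/\pi$. Take independent $\theta_j\sim N(0,u_k/n)$ for $j\in J_k$, and put

$$\Sigma=\sum_j\theta_j\chi_j,\qquad\gamma=f_0\Sigma.$$

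Fix $\eta\in(0,1)$ and a smooth function $\tau$ that is the identity near zero and satisfies $|\tau|\le\eta/2$ and $|\tau'|\le1$. Given $\theta$, draw the sample from the density

$$f_\theta=f_0\Big\{1+\tau(\Sigma)-\int f_0\,\tau(\Sigma)\Big\}.$$

It satisfies $(1-\eta)f_0\le f_\theta\le2/A$. In the rest of the proof, probabilities refer to the joint law of $\theta$ and the sample.

*The prior concentrates on $\mathcal S$.* The function $\Sigma$ is a Gaussian trigonometric polynomial of degree $O(AT)$ with pointwise variance $O(AT/n)$. Therefore $\|\Sigma\|_\infty=O_{\mathbb P}\{(AT\ell/n)^{1/2}\}$, which is $o_{\mathbb P}(1)$ because $s>1/2$.

For $j\in J_k$, the function $f_0\chi_j$ has squared norm $\beta/A$, and its spectrum lies within $D/A$ of $\pm\omega_j$. Hence, for any continuous $b$ on $(0,\infty)$,

$$\frac n{\pi T}\int_0^\infty b(t/T)|\varphi_\gamma(t)|^2dt\longrightarrow\frac\beta\pi\int bu\qquad\text{in mean square.}\tag{12}$$

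Indeed, the mean of the left side is a Riemann sum. Its variance is $O(1/(AT))$, because each of these spectra overlaps only boundedly many others.

The spectra of $f_0$ and $\gamma$ are disjoint, and $\psi_{2s}(f_0)=O(A^{-2s-1})$. By (12) with $b(x)=x^{2s}$, the event $E=\{f_\theta=f_0+\gamma\in\mathcal S\}$ has probability tending to one.

*The information in the sample.* We use the van Trees inequality (Gill and Levit, 1995). In a smooth model with Fisher information at most $I$ and prior $N(0,\sigma^2)$, it bounds the Bayes quadratic risk from below by $1/(I+\sigma^{-2})$. With the other coordinates fixed, the information for $\theta_j$ is at most $n/(1-\eta)$. So the posterior mean $\bar\theta_j$ satisfies $\mathbb E(\bar\theta_j-\theta_j)^2\ge(1-\eta)\rho_0(u_k)/n$. Equivalently,

$$\mathbb E\bar\theta_j^2\le\frac{u_k(u_k+\eta)}{n(1+u_k)},\qquad j\in J_k.\tag{13}$$

*Use of the tracking property.* Put $\tilde\gamma=\tilde f-f_0$. Since $R_n(\tilde f)$ is bounded, $\|\tilde\gamma\|=O_{\mathbb P}(T^{-s})$. The spectrum of $f_0$ lies in $[-D/A,D/A]$, so

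$$|\Psi(\tilde f)-\Psi(f_0)-\Psi(\tilde\gamma)|\le C(AT)^{-r_1}A^{-1/2}\|\tilde\gamma\|=o_{\mathbb P}(T^{-2s}).\tag{14}$$

Here we used $2r_1+1/2\ge2s-1/2>s$. On $E$ we have $\Psi(f_\theta)=\Psi(f_0)+\Psi(\gamma)$. Tracking holds uniformly over the densities in $\mathcal S$ bounded by $2/A$, so $\Psi(\tilde\gamma)-\Psi(\gamma)=o_{\mathbb P}(T/n)$.

Let $\Pi_k$ be the projection onto the frequencies $|t|\in TI_k$, and let $p_k=\min_{I_k}P$. Since $1+P>0$, we have $\|\tilde\gamma\|^2+\Psi(\tilde\gamma)\ge\sum_k(1+p_k)\|\Pi_k\tilde\gamma\|^2$. Consequently

$$\|\tilde\gamma-\gamma\|^2\ge\sum_k\big\{(1+p_k)\|\Pi_k\tilde\gamma\|^2-2\langle\Pi_k\tilde\gamma,\gamma\rangle\big\}+\|\gamma\|^2-\Psi(\gamma)-o_{\mathbb P}(T/n).\tag{15}$$

*Passage to expectations.* For a large constant $L$, put $y_k=1\{\|\tilde\gamma\|^2\le LT/n\}\,\Pi_k\tilde\gamma$ and

$$\Xi=\frac nT\Big[\sum_k\big\{(1+p_k)\|y_k\|^2-2\langle y_k,\gamma\rangle\big\}+\|\gamma\|^2-\Psi(\gamma)\Big].$$

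We claim that $(n/T)\|\tilde f-f_\theta\|^21_E\ge\Xi-o_{\mathbb P}(1)$. When $\|\tilde\gamma\|^2\le LT/n$, this is (15). Otherwise all $y_k$ vanish, and by (12) both $\Xi$ and $(n/T)\|\gamma\|^2$ are within $o_{\mathbb P}(1)$ of constants that do not depend on $L$. The claim then follows from the triangle inequality if $L$ is large.

The left side of the claim is nonnegative, with expectation at most $R_n(\tilde f)$. By (12), $\Xi$ is bounded in mean square, hence uniformly integrable. Therefore $\lim R_n(\tilde f)\ge\liminf\mathbb E\Xi$.

Each $y_k$ is a function of the data. By (11),

$$2\,\mathbb E\langle y_k,\gamma\rangle=2\,\mathbb E\sum_{j\in J_k}\bar\theta_j\langle y_k,f_0\chi_j\rangle\le(1+p_k)\,\mathbb E\|y_k\|^2+\frac{\sum_{j\in J_k}\mathbb E\bar\theta_j^2}{A(1+p_k)}.$$

Together with (12) and (13), this gives

$$\lim R_n(\tilde f)\ge\frac\beta\pi\int(1-P)u-\frac1\pi\sum_k\frac{|I_k|\,u_k(u_k+\eta)}{(1+u_k)(1+p_k)}.$$

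Finally let $\beta\to1$ and $\eta\to0$, and subdivide the intervals $I_k$ more and more finely. □

For the upper bounds we modify $\hat f$ at the frequencies of order $T$. Let $K_0=\lfloor\sqrt{T/\ell}\rfloor$, $K_1=\lfloor\sqrt{T\ell}\rfloor$ and $\mathcal K=\{k:K_0<k\le K_1\}$. For a nonnegative vector $m=(m_k)_{k\in\mathcal K}$, let $f_m$ be the estimator (3) with $e_k$ replaced by $m_k$ for $k\in\mathcal K$. Put $w_k=e_k^2/(e_k+\nu_k)$ and

$$\Gamma(m)=\sum_{k\in\mathcal K}\big(m_k-2\sqrt{m_kw_k}+e_k\big)=\sum_{k\in\mathcal K}\big\{(\sqrt{m_k}-\sqrt{w_k})^2+e_k-w_k\big\}.$$

Let $\hat u(x)=e_k/\nu_k$ if $Tx\in\Delta_k$ for some $k\in\mathcal K$, and $\hat u(x)=0$ otherwise. Then

$$\Gamma(e)=\frac Tn\int\rho(\hat u)\le\frac{T\ell}n.\tag{16}$$

**Lemma 5.** *Let $m$ be a function of the data with $\Gamma(m)\le\Gamma(e)$. Uniformly in $f\in\mathcal S$ and in such $m$:*

a) *for every $Q'>Q$, $\ \pi\,\mathbb E\|f_m-f\|^2=\mathbb E[\Gamma(m)1\{\hat u\in\mathcal U(Q')\}]+o(T/n)$;*

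b) *for every $r<s-1/2$, $\ \mathbb E|\psi_r(f_m)-\psi_r(\hat f)|=o(n^{-1/2})$.*

*Proof.* Let $L_k=\int_{\Delta_k}|\varphi_{f_m}-\varphi_f|^2$, so that $\pi\|f_m-f\|^2=\sum_kL_k$.

For $k\le K_0$ we have $L_k\le2\int_{\Delta_k}|\varphi_n-\varphi_f|^2+2(Y_k-e_k)$. Since $\sum_{k\le K_0}e_k\ge H_{K_0}$, these blocks contribute at most $(4K_0^2+2K_0\ell)/n=o(T/n)$ in expectation.

For $k>K_1$ we have $L_k\le2(e_k+S_k)$. By Lemma 2, (9) and the bound $\sum e_k\le n$, these blocks contribute at most $C(K_1^{-4s}+k_*\ell/n+n^{-2})=o(T/n)$.

In the rest of the proof, unmarked sums run over $\mathcal K$, and $\tilde O$ ignores powers of $\ell$. By (9), $\sum(S_k+\nu_k)=\tilde O(T/n)$. Lemma 1 and the Cauchy–Schwarz inequality give $\mathbb E\sum|Z_k-S_k|=\tilde O(T^{3/4}/n)$.

Bound the negative part $(Z_k)_-$ by $|Z_k-S_k|$ if $S_k\le\nu_k$, and by $(Z_k-S_k)^2/S_k$ otherwise. This gives $\mathbb E(Z_k)_-\le C\sqrt k/n$. Since $G_{K_1}\ge H_{K_1}$,

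$$\sum_{k\le K_1}\{(Z_k)_+-e_k\}\le\sum_{k\le K_1}(Z_k)_-+K_1\ell/n,$$

and the terms on the left are nonnegative. It follows that

$$\mathbb E\sum|e_k-S_k|=\tilde O(T^{3/4}/n).\tag{17}$$

The assumption on $m$ implies $\sum(\sqrt{m_k}-\sqrt{w_k})^2\le\sum e_k$. Hence $\sum m_k\le4\sum e_k$, and

$$\mathbb E\sum(m_k+e_k)=\tilde O(T/n).\tag{18}$$

The expectation in b) is therefore $K_1^{2r}\,\tilde O(T/n)=\tilde O(T^{r-2s})$. This proves b), since $n^{-1/2}=T^{-s-1/2}$.

Let $W_k=\operatorname{Re}\int_{\Delta_k}\varphi_n\overline{\varphi_f}$. It has mean $S_k$ and variance at most $\pi MS_k/n$. For $k\in\mathcal K$ we have $L_k=m_k-2W_k\sqrt{m_k/Y_k}+S_k$, so

$$\sum L_k-\Gamma(m)=\sum(S_k-e_k)+2\sum\sqrt{m_k}\,\big(\sqrt{w_k}-W_k/\sqrt{Y_k}\big).\tag{19}$$

Compare both terms in the last bracket with $S_k/\sqrt{S_k+\nu_k}$. The map $e\mapsto e^2/(e+\nu_k)$ is 1-Lipschitz, and $W_k^2\le Y_kS_k$. Hence

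$$\big(\sqrt{w_k}-W_k/\sqrt{Y_k}\big)^2\le3\Big\{|e_k-S_k|+|Y_k-S_k-\nu_k|+\frac{(W_k-S_k)^2}{S_k+\nu_k}\Big\}.$$

As $|Y_k-S_k-\nu_k|\le|Z_k-S_k|+S_k/n$, the sum of the right sides has expectation $\tilde O(T^{3/4}/n)$. By (17), (18) and the Cauchy–Schwarz inequality, (19) has expected absolute value $\tilde O(T^{7/8}/n)$.

Finally,

$$\frac1\pi\int x^{2s}\hat u\le\frac1\pi\sum k^{4s}e_k\le(1+K_0^{-1})^{4s}Q+K_1^{4s}\sum|e_k-S_k|.$$

By (17) and Markov's inequality, $\mathbb P\{\hat u\notin\mathcal U(Q')\}=\tilde O(T^{-1/4})$. By (16), this event contributes $o(T/n)$ to $\mathbb E\Gamma(m)$. □

For a finite set $F\subset[s-1/2,2s)$, let $m^F$ be a measurable choice of minimizer of $\Gamma(m)$ subject to

$$m\ge0,\qquad\psi_r(f_m)=\psi_r(\hat f)\quad\text{for all }r\in F.\tag{20}$$

These constraints are linear in $m$, and $m=e$ satisfies them. The function $\Gamma$ is convex, continuous and coercive, so a minimizer exists.

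**Lemma 6.** *For every $Q'>0$, uniformly over the samples for which $\hat u\in\mathcal U(Q')$,*

$$\frac n{\pi T}\,\Gamma(m^F)\le V(F,Q')+o(1).$$

*Proof.* For $P$ in the span of $\{x^r:r\in F\}$ and $k\in\mathcal K$, let

$$\bar P_k=Y_k^{-1}\int_{\Delta_k}P(t/T)|\varphi_n(t)|^2dt,$$

and let $\bar P$ be the step function equal to $\bar P_k$ on $\Delta_k/T$ and to zero elsewhere. The equalities in (20) say that $\sum\bar P_k(m_k-e_k)=0$ for all such $P$.

By coercivity, the minimum of $\Gamma$ is a lower semicontinuous convex function of the right sides in (20). Hence there is no duality gap:

$$\Gamma(m^F)=\sup_P\mathcal D(P),\qquad\mathcal D(P)=\inf_{m\ge0}\Big\{\Gamma(m)+\sum_{k\in\mathcal K}\bar P_k(m_k-e_k)\Big\}.$$

If some $\bar P_k<-1$, then $\mathcal D(P)=-\infty$. If all $\bar P_k>-1$, minimization in each $m_k$ gives $\mathcal D(P)=(T/n)\int h(\hat u,\bar P)$. Moreover $\mathcal D$ is concave and $\mathcal D(0)\ge0$, so $\mathcal D((1-\epsilon)P)\ge(1-\epsilon)\mathcal D(P)$.

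It therefore suffices to prove the following for each $\epsilon\in(0,1)$. Along any sequence of samples with $\hat u\in\mathcal U(Q')$, and for any $P_n$ with $\bar P_n\ge-1+\epsilon$,

$$\limsup\frac1\pi\int h(\hat u,\bar P_n)\le V(F,Q').\tag{21}$$

Fix $b>1$ and put $I=[1/b,b]$. By (10), the integral outside $I$ is at most $1/b+2\pi Q'b^{-2s}$. The cells $\Delta_k/T$ that meet $I$ have $k\in\mathcal K$ and length $O(T^{-1/2})$. After passing to a subsequence, there are two cases.

Suppose first that the coefficients of $P_n$ converge to those of some $P$. Then $\bar P_n\to P$ uniformly on compact subsets of $(0,\infty)$. So $P\ge-1+\epsilon$ everywhere, and $P$ is admissible in (5). For $p\ge-1+\epsilon$ we have $|\partial h(u,p)/\partial p|\le u/\epsilon^2$, and $\int_I\hat u$ is bounded. Thus

$$\int_Ih(\hat u,\bar P_n)=\int h(\hat u1_I,P)+o(1)\le\pi V(F,Q')+o(1).$$

Suppose next that the norm $|P_n|$ of the coefficient vector tends to infinity and that $P_n/|P_n|\to P_*$. Then $P_*$ is nonnegative, analytic and not identically zero, so it has finitely many zeros in $I$. Hence $\bar P_n\ge1$ on $I$ outside a set of measure $o(1)$. Since $h\le1$ always and $h(u,p)\le0$ for $p\ge1$, the integral over $I$ is at most $o(1)$.

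Letting $b\to\infty$ proves (21). □

*Proof of Theorem 3.* a) Let $f_n\in\mathcal S$ with $\|f_n\|_\infty\to0$, and let $r\in\mathcal R_s$. We claim that

$$\psi_r(\tilde f)-\psi_r(f_n)=o_{\mathbb P}(T^{r-2s}).\tag{22}$$

Under (P2) this holds because $\varepsilon_{n,r}=o(T^{r-2s})$. Under (P1), the variance of $\Lambda^rf_n(X_1)$ is at most $\|f_n\|_\infty\psi_{2r}(f_n)$, which tends to zero. The error is then $o_{\mathbb P}(n^{-1/2})$, and $n^{-1/2}\le T^{r-2s}$ because $r\ge s-1/2$. By (22), $\tilde f$ tracks every $P\in\mathcal P$, and Lemma 4 gives the result.

b) In view of a), it suffices to bound the upper limit of the risk. Let $F\subset\mathcal R_s$ be finite. Lemmas 5 and 6, with $Q'\downarrow Q$, give

$$\limsup R_n(f_{m^F})\le V(F,Q)\le V(\mathcal R,Q).$$

By (20), Lemma 5 b) and Theorem 2, the estimator $f_{m^F}$ has the plug-in property for $F\cup[0,s-1/2)$. If $\mathcal R_s$ is finite, take $F=\mathcal R_s$.

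If $\mathcal R_s$ is countably infinite, take finite sets $F_i$ increasing to it. Choose $n_1<n_2<\cdots$ such that $R_n(f_{m^{F_i}})\le V(\mathcal R,Q)+1/i$ for $n\ge n_i$, and use $F_i$ when $n_i\le n<n_{i+1}$. Each $r\in\mathcal R_s$ eventually satisfies (20), and Lemma 5 b) still applies.

If $\mathcal R_s$ is uncountable, Lemma 3 c) gives $V(\mathcal R,Q)=\kappa(s)C_0$, and we use $\hat f$ itself. It has the plug-in property by Theorem 2. Lemma 5 with $m=e$, formula (16) and Lemma 3 b) give $\limsup R_n(\hat f)\le\kappa(s)C_0$. □

*Proof of Theorem 4.* a) The choice $P=0$ gives $\kappa(s,\mathcal R)\ge1$, and (10) gives $\kappa(s,\mathcal R)\le\kappa(s)$. We have $\rho(u)<2\rho_0(u)$ for $u>0$, and the maxima in Lemma 3 b) are attained. Hence $\kappa(s)<2$.

Suppose that $\mathcal R_s$ has at most one element. Every $P\in\mathcal P$ is then zero or a multiple of one positive power of $x$, and $P>-1$ forces $P\ge0$. By (4), $h(u,P)\le\rho_0(u)$, so the price is 1.

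Suppose that $\mathcal R_s$ contains $r_1<r_2$. With $u_0$ and $c$ as in Lemma 3 b), let $P_1(x)=(x/c)^{r_2}-(x/c)^{r_1}$. Then $\epsilon P_1\in\mathcal P$ for $0<\epsilon\le1/2$, and $P_1<0$ on $\{u_0>0\}=(0,c)$. By (4),

$$\int h(u_0,\epsilon P_1)\ge\pi C_0+\epsilon\int\rho_0(u_0)|P_1|-2\epsilon^2\int u_0P_1^2.$$

The last integral is finite because $2r_1-s\ge s-1>-1$. For small $\epsilon$ the right side exceeds $\pi C_0$.

b) This is Lemma 3 c).

c) This was shown in the proof of Theorem 3, applied with $\mathcal R=[0,\infty)$.

d) If the bound held for two orders, $\tilde f$ would track the function $\epsilon P_1$ of part a). Lemma 4 would then give $\liminf R_n(\tilde f)>C_0$. □

*Proof of Theorem 5.* For fixed $n$, let $g\to\infty$ in (7). By monotone convergence and Fatou's lemma, (8) implies that $\psi_r(\tilde f)-\psi_r(f)=o_{\mathbb P}(T^{r-2s})$ uniformly on $\mathcal S$. Combine this with (8) at $g=\sqrt{2j}/T$ for $j=1,2,\dots$ It follows that $\tilde f$ tracks every $P>-1$ in the span of the functions $x^re^{-jx^2}$, $j\ge0$. Lemmas 4 and 3 c) give the lower bound.

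The factor in braces in (7) is monotone in $t$ and takes values in $[0,1]$. Also, $n^{-1/2}+\varepsilon_{n,r}=o(T^{r-2s})$ for $r\in(s-1/2,2s)$. So $\hat f$ satisfies (8) by Theorem 2, and it attains the bound by Theorem 4 c). □

## References

Andrews, H.C. and Hunt, B.R. (1977) *Digital Image Restoration.* Prentice-Hall, Englewood Cliffs.

Bickel, P.J. and Ritov, Y. (1988) Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā Ser. A*, **50**, 381–393.

Bickel, P.J. and Ritov, Y. (2003) Nonparametric estimators which can be "plugged-in". *Ann. Statist.*, **31**, 1033–1053.

Birgé, L. and Massart, P. (1995) Estimation of integral functionals of a density. *Ann. Statist.*, **23**, 11–29.

Blau, Y. and Michaeli, T. (2018) The perception-distortion tradeoff. *Proc. IEEE Conf. Computer Vision and Pattern Recognition*, 6228–6237.

Cattaneo, M.D. and Jansson, M. (2022) Average density estimators: efficiency and bootstrap consistency. *Econometric Theory*, **38**, 1140–1174.

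Chacón, J.E. and Tenreiro, C. (2009) On the equivalence of exact and asymptotically optimal bandwidths for kernel estimation of density functionals. Preprint 09–33, Departamento de Matemática, Universidade de Coimbra.

Cho, B., Mukhin, Y., Gan, K. and Malenica, I. (2024) Kernel debiased plug-in estimation: simultaneous, automated debiasing without influence functions for many target parameters. *Proc. 41st Int. Conf. Machine Learning*, PMLR **235**.

Dalelane, C. (2005) Exact minimax risk for density estimators in non-integer Sobolev classes. Preprint.

Efromovich, S. (1998) Simultaneous sharp estimation of functions and their derivatives. *Ann. Statist.*, **26**, 273–278.

Efromovich, S. and Low, M. (1996) On Bickel and Ritov's conjecture about adaptive estimation of the integral of the square of density derivative. *Ann. Statist.*, **24**, 682–686.

Efromovich, S. and Pinsker, M.S. (1982) Estimation of square-integrable probability density of a random variable. *Problems Inform. Transmission*, **18**, 175–189.

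Freirich, D., Michaeli, T. and Meir, R. (2021) A theory of the distortion-perception tradeoff in Wasserstein space. *Adv. Neural Inf. Process. Syst.*, **34**.

Ghosh, M. (1992) Constrained Bayes estimation with applications. *J. Amer. Statist. Assoc.*, **87**, 533–540.

Gill, R.D. and Levit, B.Y. (1995) Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, **1**, 59–79.

Giné, E., Latała, R. and Zinn, J. (2000) Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, 13–38. Birkhäuser, Boston.

Giné, E. and Nickl, R. (2008) A simple adaptive estimator of the integrated square of a density. *Bernoulli*, **14**, 47–61.

Goldstein, L. and Messer, K. (1992) Optimal plug-in estimators for nonparametric functional estimation. *Ann. Statist.*, **20**, 1306–1328.

Golubev, G.K. (1992) Nonparametric estimation of smooth probability densities in $L_2$. *Problems Inform. Transmission*, **28**, 44–54.

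Hall, P. and Marron, J.S. (1987) Estimation of integrated squared density derivatives. *Statist. Probab. Lett.*, **6**, 109–115.

Jones, M.C. and Sheather, S.J. (1991) Using non-stochastic terms to advantage in kernel-based estimation of integrated squared density derivatives. *Statist. Probab. Lett.*, **11**, 511–514.

Laurent, B. (2005) Adaptive estimation of a quadratic functional of a density by model selection. *ESAIM Probab. Stat.*, **9**, 1–18.

Laurent, B. and Massart, P. (2000) Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, **28**, 1302–1338.

Louis, T.A. (1984) Estimating a population of parameter values using Bayes and empirical Bayes methods. *J. Amer. Statist. Assoc.*, **79**, 393–398.

McGrath, S. and Mukherjee, R. (2022) Nuisance function tuning and sample splitting for optimally estimating a doubly robust functional. arXiv:2212.14857.

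Pinsker, M.S. (1980) Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission*, **16**, 120–133.

Rigollet, P. (2006) Adaptive density estimation using the blockwise Stein method. *Bernoulli*, **12**, 351–370.

Schipper, M. (1996) Optimal rates and constants in $L_2$-minimax estimation of probability density functions. *Math. Methods Statist.*, **5**, 253–274.

Watson, G.S. and Leadbetter, M.R. (1963) On the estimation of the probability density, I. *Ann. Math. Statist.*, **34**, 480–491.

Wu, T.-J. (1995) Adaptive root $n$ estimates of integrated squared density derivatives. *Ann. Statist.*, **23**, 1474–1495.
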